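# Tight Communication Bounds for Pareto Efficiency with Individual Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much uncoupled players must communicate to reach a Pareto efficient and individually rational outcome. With $n$ players, $m$ actions each and $r$-bit payoffs, the worst-case deterministic cost is $(1-o(1))\,rnm^n$ bits as $n\to\infty$. Full disclosure of the payoffs is therefore asymptotically optimal. For fixed $r$ and large $n$, the randomized cost is $\Theta(nm^n)$. If payoffs lie in $[-1,1]$ and both requirements are relaxed by a sufficiently small $\varepsilon$, then for large $n$ the deterministic cost is $\Theta(nm^n\log(1/\varepsilon))$, and the randomized cost is $\Theta(m^n/\varepsilon^2)$ provided that $\varepsilon\ge n^{-1/2}$.

## 1 Introduction

Suppose that each player in a game knows only his own payoffs. The players wish to agree on an outcome that cannot be improved for all of them and that gives each at least what he can secure alone. We call such an outcome PIR (Pareto efficient and individually rational). One way to find it is to publish all the payoffs. We ask whether there is a substantially faster way.

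Conitzer and Sandholm [9] proposed communication complexity as a tool for bounding the speed of learning, and Hart and Mansour [12] applied it to Nash equilibria of many-player games. Babichenko [1] treated PIR. He proved that deterministic procedures need $2^n$ bits when there are at least three actions, and $2^n-2^{n/2+1}+1$ bits in binary games. His upper bound for binary games with $r$-bit payoffs is $rn2^n$. His lower bounds also cover approximate outcomes when there are at least three actions, but he leaves the binary case open. The abstract of the journal version [2] reports an exponential bound for PIR and a tight bound for a different objective, the maximization of social welfare. Our references to particular statements are to [1].

In this paper we close the gap for PIR. The following are worst-case costs in bits, for large $n$ and every $m\ge2$. In the second row, payoffs are arbitrary numbers in $[-1,1]$ and $\varepsilon$ is below an absolute constant.

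| Goal | Deterministic | Randomized |
|---|---|---|
| PIR, with $r$-bit payoffs | $\left(1-O\!\left(\frac{\log n}{n}\right)\right)rnm^n$ | $\Theta(nm^n)$ for fixed $r$ |
| Both requirements relaxed by $\varepsilon$ | $\Theta(nm^n\log\frac1\varepsilon)$ | $\Theta(m^n/\varepsilon^2)$ for $\varepsilon\ge n^{-1/2}$ |

The first row also holds for the approximation notion of [1], for every $\varepsilon<1/2$ and including binary games. In terms of periods of deterministic play, the lower bound for binary games rises from about $2^n/n$ to the optimal $(1-o(1))r2^n$.

The reductions in [1] split the players into two teams, and the members of a team hold the same information. We instead give the players separate data and make them decide whether the sum of their vectors has a large coordinate. In the deterministic case a fooling-set count, which is a standard technique [14], then suffices.

The randomized case needs more. For $k$ parties with vectors of length $M$, multiparty disjointness has broadcast complexity only $\Theta(M\log k+k)$ [5]. An $\Omega(kM)$ bound is known for computing all $M$ coordinatewise majorities [15], but we have a single bit to compute. Woodruff and Zhang [16] proved an $\Omega(k)$ bound for one gap-majority problem, and Braverman et al. [4] gave bounds for detecting biased coordinates among independent samples. Independent samples do not suit our problem: $M$ is exponential in $k$, so some coordinates would be large by chance. We condition every coordinate on its sum and control the resulting dependence by an inequality of Brascamp–Lieb type, in the spirit of Carlen, Lieb and Loss [6].

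## 2 Preliminaries

We follow the notation of [1]. There are $n\ge2$ players, each with action set $\{0,\dots,m-1\}$, where $m\ge2$. The set of action profiles is $A$. Player $i$ has a payoff function $u^i:A\to[-1,1]$, extended linearly to $\Delta(A)$. Let $\Gamma$ be the set of all such games. His individually rational level is
$$v^i=\max_{a^i}\min_{a^{-i}}u^i(a^i,a^{-i}).$$

For $\varepsilon\ge0$, a distribution $s\in\Delta(A)$ is *weakly $\varepsilon$-PIR*, written $s\in WPIR_\varepsilon$, if

1. $u^i(s)\ge v^i-\varepsilon$ for every $i$, and
2. no $s'\in\Delta(A)$ satisfies $u^i(s')>u^i(s)+\varepsilon$ for every $i$.

The set $PIR=WPIR_0$ is nonempty. As in [1], $s$ is *$\varepsilon$-PIR* if $\|u(s)-u(s')\|_\infty\le\varepsilon$ for some $s'\in PIR$. Every $\varepsilon$-PIR distribution is weakly $\varepsilon$-PIR, and $0$-PIR is the same as PIR.

A *family* of games is a product $\mathcal U=\mathcal U^1\times\dots\times\mathcal U^n$ of sets of payoff functions. It has *encoding at most $r$* if, for each $i$ and $a$, the payoff $u^i(a)$ takes at most $2^r$ values as $u^i$ ranges over $\mathcal U^i$. This is what we mean by $r$-bit payoffs.

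We write $\log$ for the binary logarithm. Constants in $O$, $\Omega$ and $\Theta$ are absolute, except when $r$ is said to be fixed.

### 2.1 Communication Complexity

In a deterministic protocol, the players write bits on a public board. Each bit depends on the writer's input and on the board. The board determines who writes next, when to stop, and the output. The inputs that produce a given transcript form a product set [14].

Let $CC(P,\mathcal U)$ be the least worst-case number of bits needed to output a solution of type $P$ for the games in $\mathcal U$. A randomized protocol uses public coins to choose a deterministic protocol, and must succeed with probability at least $2/3$ on every input. The corresponding worst-case cost is $RCC(P,\mathcal U)$.

In a deterministic uncoupled dynamic, the players communicate by playing one publicly observed action profile per period. The history of play determines when to stop and the output. The least worst-case number of periods is $tCC(P,\mathcal U)$. A dynamic that takes at most $t$ periods has at most $m^{nt}$ terminal histories. We call these transcripts too, and they also correspond to product sets.

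We use two published results. Entropy, mutual information $I$ and relative entropy $D$ are measured in nats.

**Disjointness** (Bar-Yossef, Jayram, Kumar and Sivakumar [3]). There is a constant $\kappa\in(0,1]$ such that, for every $M$, some random pair $(Y,Z)\in\{0,1\}^M\times\{0,1\}^M$ has the following property. If a two-party private-coin protocol decides, with error at most $1/16$ on every input $(y,z)$, whether $y_j=z_j=1$ for some $j$, then its transcript $\Pi$ on $(Y,Z)$ satisfies $I(Y,Z;\Pi)\ge\kappa M$.

**Berry–Esseen theorem** (see [10]). If a sum of independent, not necessarily identically distributed, bits has variance $\sigma^2>0$, then its distribution function is uniformly within $O(1/\sigma)$ of the normal distribution function with the same mean and variance.

## 3 The Results

### 3.1 A threshold problem

Let $\Lambda\subset[0,1]$ be finite, let $\theta\in[0,1]$, and let $g\in(0,1]$. In the problem $THR(k,M,\Lambda,\theta,g)$, each of $k$ players holds a vector $x_i\in\Lambda^M$. Write $\bar x(j)=\frac1k\sum_ix_i(j)$. The answer must be

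- NO if $\bar x(j)\le\theta-g$ for all $j$;
- YES if $\bar x(j)\ge\theta+g$ for some $j$.

On other inputs either answer is allowed. All our lower bounds come from the next lemma.

**Lemma 1.** *Let $k$ be even, with $12\le k\le n-1$. There is an integer*
$$M\ge(1-2e^{-k/8})m^n\ge m^n/2$$
*with the following property. For all $\Lambda,\theta,g$ there is a family $\mathcal U$ of encoding at most $\log|\Lambda|$ such that any procedure on $\mathcal U$ for*

*(a) $\varepsilon$-PIR with $0\le\varepsilon<1/2$, or*

*(b) $WPIR_\varepsilon$ with $0\le\varepsilon\le g/100$,*

*solves $THR(k,M,\Lambda,\theta,g)$ with the same transcripts and no larger error probability.*

**Proof.** Call players $1,\dots,k$ *active*, and split them into equal halves $I_1,I_2$. For a profile $a$, let $U(a)=\{i\le k:a^i\ne0\}$. We partition $A$ into three sets.

- For each set $S$ contained in $I_1$ or in $I_2$, let $a_S$ be the profile in which the members of $S$ play $0$ and everyone else plays $1$. These profiles form the set $H$.
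- The set $J$ consists of the profiles $a\notin H$ with $|U(a)|\ge k/4$.
- The remaining profiles form the set $O$.

By Hoeffding's inequality, the fraction of profiles with $|U(a)|<k/4$ is at most $e^{-k/8}$. Also $|H|/m^n\le2^{k/2+1}/2^{k+1}\le e^{-k/8}$. Hence $M=|J|$ is as large as claimed. We index the coordinates of the inputs by $J$.

Put $\eta=g/32$. The payoff of an active player $i$ is
$$
u^i(a)=\begin{cases}
\frac14\left(x_i(a)-\dfrac{\theta k}{|U(a)|}\mathbf 1[i\in U(a)]\right)&\text{if }a\in J,\\[2mm]
\mathbf 1[i\in S]-|S|/k-\eta&\text{if }a=a_S\in H,\\[1mm]
0&\text{if }a\in O.
\end{cases}
$$
Every other player, in particular player $n$, gets $0$ on $O$ and $1$ elsewhere.

All payoffs lie in $[-1,1]$. An active player can compute his payoff function from his own input, and each of his payoffs takes at most $|\Lambda|$ values. The inactive players have fixed payoffs, so anyone can simulate them. An active player who plays $0$ never gets a negative payoff, so $v^i\ge0$ for $i\le k$.

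The average payoff of the active players is $(\bar x(a)-\theta)/4$ at $a\in J$, and it is $-\eta$ on $H$. Let $s\in WPIR_\varepsilon$, for any $\varepsilon\ge0$.

Suppose first that the input is a NO instance. The average payoff of the active players is then at most $-\eta$ at every profile outside $O$. Condition 1 gives $-\varepsilon\le-\eta(1-s(O))$, that is,
$$1-s(O)\le32\varepsilon/g.\tag{1}$$

Now suppose that $\bar x(a^*)\ge\theta+g$ for some $a^*\in J$. For $i\le k$ write $y_i=u^i(a^*)$. The average of these numbers satisfies $\bar y\ge g/4$. Set $\beta_i=(1-y_i)/4\in[0,1/2]$.

Choose one of the halves $I_1,I_2$ uniformly, and put each of its members $i$ into $S$ with probability $2\beta_i$. Then $\Pr(i\in S)=\beta_i$ and $\mathbb E|S|/k=\bar\beta$. Let $s^*$ be the distribution that plays $a^*$ with probability $1/5$ and the random profile $a_S$ with probability $4/5$. For every active $i$,
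$$u^i(s^*)=\tfrac15y_i+\tfrac45(\beta_i-\bar\beta-\eta)=\tfrac15(\bar y-4\eta)\ge g/40.$$
The inactive players get $1$ under $s^*$. Moving the mass that $s$ puts on $O$ to $s^*$ thus raises every payoff by at least $s(O)g/40$. Condition 2 gives
$$s(O)\le40\varepsilon/g.\tag{2}$$

The players answer NO exactly when the output $s$ has $s(O)>1/2$. In case (b), this is correct by (1) and (2). For case (a), apply (1) and (2) with $\varepsilon=0$. Every PIR distribution gives player $n$ the payoff $0$ in a NO instance and $1$ in a YES instance. Since $u^n(s)=1-s(O)$ for all $s$, an error smaller than $1/2$ in this payoff does not change the answer. ∎

### 3.2 Deterministic procedures

**Lemma 2.** *Let $q\ge2$ and $0\le d\le k$ be integers, and put $\Lambda=\{0,\frac1q,\dots,\frac{q-1}q\}$ and $g=\frac{d+1}{2kq}$. For some $\theta\in[0,1]$, every deterministic procedure for $THR(k,M,\Lambda,\theta,g)$ has at least*
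$$\left(\frac{q^{k-1}}{k\binom{k+d}{k}}\right)^{M}$$
*different transcripts.*

**Proof.** Multiply the inputs by $q$, so that they are integers. A vector in $\{0,\dots,q-1\}^k$ has at most $kq$ possible sums. Hence some sum $T\le k(q-1)$ is attained by at least $q^{k-1}/k$ vectors. Take $\theta=(T+\frac{d+1}2)/(kq)$. An input is then a NO instance if all coordinate sums are at most $T$, and a YES instance if some coordinate sum is at least $T+d+1$.

Call an input *critical* if every coordinate sum equals $T$. There are at least $(q^{k-1}/k)^M$ critical inputs. Let $B_1\times\dots\times B_k$ be the product set of a transcript produced by a critical input. This set contains no YES instance.

Put $b_i(j)=\max\{x_i(j):x_i\in B_i\}$. For a fixed $j$, these $k$ maxima are attained simultaneously in the product set, so $\sum_ib_i(j)\le T+d$. For a critical input in the set, the $k$ nonnegative integers $b_i(j)-x_i(j)$ therefore sum to at most $d$. There are $\binom{k+d}{k}$ such tuples for each $j$. So the transcript is produced by at most $\binom{k+d}{k}^M$ critical inputs. ∎

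**Theorem 3.** *For all integers $n\ge13$, $m\ge2$ and $r\ge1$, there is a family $\mathcal U$ of encoding at most $r$ such that, for every $0\le\varepsilon<1/2$,*
$$CC(\varepsilon\text{-}PIR,\mathcal U)\ge L\qquad\text{and}\qquad tCC(\varepsilon\text{-}PIR,\mathcal U)\ge\frac{L}{n\log m},$$
*where*
$$L=\left(1-2e^{-(n-2)/8}\right)\big((n-3)r-\log n\big)\,m^n=\left(1-O\!\left(\tfrac{\log n}{n}\right)\right)rnm^n.$$

**Proof.** Let $k$ be the even number in $\{n-2,n-1\}$. Apply Lemma 2 with $q=2^r$ and $d=0$, and then Lemma 1(a). The logarithm of the number of transcripts is at least $M((k-1)r-\log k)\ge L$. A protocol of cost $C$ has at most $2^C$ transcripts, and a dynamic with $t$ periods has at most $m^{nt}$. ∎

The same count applies to the weaker goal.

**Theorem 4.** *For $n\ge13$, $m\ge2$ and $0<\varepsilon\le10^{-6}$,*
$$CC(WPIR_\varepsilon,\Gamma)=\Omega\big(nm^n\log(1/\varepsilon)\big).$$

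**Proof.** Take $k$ as above, $d=k$, and $q=\lfloor1/(200\varepsilon)\rfloor\ge2^{12}$. Then $g\ge1/(2q)\ge100\varepsilon$, so Lemma 1(b) applies. Since $k\binom{2k}{k}\le8^k$, Lemma 2 shows that the cost is at least
$$M\big((k-1)\log q-3k\big)\ge\tfrac14Mk\log q.\qquad∎$$

### 3.3 Randomized procedures

We shall hide each bit of a disjointness instance in the sum of $\ell$ bits held by different players. The next lemma will show that a short transcript reveals little about the hidden bits.

For $w>0$ and an even or odd integer $\ell\ge1$, put $h=w\sqrt\ell$ and define the intervals
$$W_0=[\ell/2,\ \ell/2+h),\qquad W_1=[\ell/2+3h,\ \ell/2+4h).$$
For $z\in\{0,1\}^M$, let $Q_z$ be the following distribution of $(x_1,\dots,x_\ell)\in(\{0,1\}^M)^\ell$. The columns $(x_1(j),\dots,x_\ell(j))$ are independent, and column $j$ is uniform among the bit vectors whose sum lies in $W_{z_j}$. Norms of functions on $\{0,1\}^M$ are taken with respect to the uniform probability measure.

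**Lemma 5.** *For every $\delta\in(0,1]$ there are $w,c>0$ and $\ell_0\ge2c$ such that the following holds for $\ell\ge\ell_0$, with $p$ defined by $1/p=1-c/\ell$. For all $M$, all $z\in\{0,1\}^M$ and all functions $f_1,\dots,f_\ell:\{0,1\}^M\to[0,\infty)$,*
$$\mathbb E_{Q_z}\prod_{i=1}^\ell f_i(x_i)\le e^{\delta M}\prod_{i=1}^\ell\|f_i\|_p.\tag{3}$$

**Proof.** Put $w=\sqrt{\delta/128}$ and $c=(4/\delta)\ln(2/w)$.

First let $M=1$. We may assume that no $f_i$ is identically zero, and normalize so that $f_i(1)=1+\mu_i$ and $f_i(0)=1-\mu_i$, with $|\mu_i|\le1$. Let $P_\mu$ be the law of a sum of independent bits with means $(1+\mu_i)/2$, and let $P_0$ be this law for fair bits. The left side of (3) equals
$$P_\mu(W_z)/P_0(W_z).$$

Jensen's inequality for the probability density $f_i$, followed by Pinsker's inequality, gives
$$\ln\|f_i\|_p=\frac1p\ln\mathbb E\big[f_i\cdot f_i^{\,p-1}\big]\ge\Big(1-\frac1p\Big)\mathbb E[f_i\ln f_i]\ge\frac c\ell\cdot\frac{\mu_i^2}2.$$
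So it suffices to prove that
$$\frac{P_\mu(W_z)}{P_0(W_z)}\le e^{\delta+c\nu/2},\qquad\text{where }\nu=\frac1\ell\sum_i\mu_i^2.\tag{4}$$

Under $P_0$, the standardized interval $W_z$ has length $2w$ and lies in $[0,8w]$. Since $(8w)^2/2=\delta/4$, the Berry–Esseen theorem gives
$$P_0(W_z)\ge\frac{2w}{\sqrt{2\pi}}e^{-\delta/4}-O(\ell^{-1/2}).\tag{5}$$
For large $\ell$ this is at least $w/2$; in particular, $Q_z$ is well defined. If $\nu>\delta/2$, the ratio in (4) is at most $2/w=e^{c\delta/4}\le e^{c\nu/2}$, as required.

If $\nu\le\delta/2$, the variance of $P_\mu$ is $\ell(1-\nu)/4\ge\ell(1-\delta/2)/4$. The Berry–Esseen theorem now gives, uniformly in $\mu$,
$$P_\mu(W_z)\le\frac{2w}{\sqrt{2\pi(1-\delta/2)}}+O(\ell^{-1/2})\le\frac{2w}{\sqrt{2\pi}}e^{\delta/2}+O(\ell^{-1/2}).$$
Together with (5), this bounds the ratio by $e^\delta$ once $\ell$ is large in terms of $\delta$. This proves (4).

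The general case follows by the usual tensorization. Write $x_i=(x_i',x_i(M))$. Fix the first $M-1$ columns and apply the case $M=1$ to the last column. The conditional expectation is at most $e^\delta\prod_if_i'(x_i')$, where $f_i'(x_i')=\|f_i(x_i',\cdot)\|_p$. Since $\|f_i'\|_p=\|f_i\|_p$, induction on $M$ completes the proof. ∎

From now on fix $\delta=\kappa/8$, so that $w,c,\ell_0$ are absolute constants. Increase $\ell_0$, if necessary, so that $\ell_0\ge6$.

**Proposition 6.** *Let $\ell\ge\ell_0$, and put $g=w/(4\sqrt\ell)$ and $\theta=1/2+11g$. For every $M$, a randomized protocol for $THR(2\ell,M,\{0,1\},\theta,g)$ has cost $\Omega(\ell M)$.*

**Proof.** By a constant number of repetitions, we may assume that the error is at most $1/16$. Let $C$ be the resulting cost, and let $\rho$ denote the public coins. There are finitely many inputs, so we may assume that $\rho$ takes finitely many values.

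We build a two-party protocol for disjointness. Alice holds $y$ and privately draws the inputs of the first $\ell$ players from $Q_y$. Bob holds $z$ and privately draws the inputs of the other $\ell$ players from $Q_z$. Alice draws $\rho$ independently and sends it to Bob. They then simulate the given protocol.

If no $j$ has $y_j=z_j=1$, all coordinate sums are below $\ell+5h$, so the input is a NO instance. Otherwise some coordinate sum is at least $\ell+6h$, so it is a YES instance. Thus the two-party protocol has error at most $1/16$. Let $\Pi$ be the simulated transcript. Since $\rho$ is independent of $(Y,Z)$, the disjointness bound gives
$$I(Y,Z;\Pi\mid\rho)=I(Y,Z;\rho,\Pi)\ge\kappa M.\tag{6}$$

We now bound this information from above. Fix $\rho$. Let $R_{y,z}$ be the law of $\Pi$ given $(y,z)$. Let $R$ be the law of the transcript when all $2\ell M$ input bits are independent and fair.

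A transcript $\pi$ corresponds to a product set $B_1\times\dots\times B_{2\ell}$, and $R(\pi)=\prod_i(|B_i|/2^M)$. Apply Lemma 5 to the indicator functions of the $B_i$, once for each group of $\ell$ players. This gives
$$R_{y,z}(\pi)\le e^{2\delta M}R(\pi)^{1/p}.$$
For $R_{y,z}(\pi)>0$, we can rewrite this as
$$\ln\frac{R_{y,z}(\pi)}{R(\pi)}\le2p\delta M+(p-1)\ln\frac1{R_{y,z}(\pi)}.$$
We have $p\le2$ and $p-1=pc/\ell\le2c/\ell$. The entropy of $R_{y,z}$ is at most $C$. Averaging over $\pi$ therefore yields
$$D(R_{y,z}\,\|\,R)\le4\delta M+2cC/\ell.$$

Mutual information is at most the average divergence of the conditional laws from any fixed law. Hence (6) implies $\kappa M\le4\delta M+2cC/\ell$. As $\delta=\kappa/8$, we obtain $C\ge\kappa\ell M/(4c)$. ∎

**Theorem 7.** *There are absolute constants $n_0$ and $\varepsilon_0>0$ such that the following holds for all $n\ge n_0$ and $m\ge2$.*

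*(a) There is a family $\mathcal U$ of encoding at most $1$ such that, for every $0\le\varepsilon<1/2$,*
$$RCC(\varepsilon\text{-}PIR,\mathcal U)=\Omega(nm^n).$$

*(b) For every $0<\varepsilon\le\varepsilon_0$ there is a family $\mathcal U$ of encoding at most $1$ such that*
$$RCC(WPIR_\varepsilon,\mathcal U)=\Omega\big(m^n\min\{n,\varepsilon^{-2}\}\big).$$

**Proof.** Combine Proposition 6 with Lemma 1, using $k=2\ell$. For (a), take $\ell=\lfloor(n-1)/2\rfloor$. For (b), take
$$\ell=\min\left\{\left\lfloor\frac{n-1}2\right\rfloor,\ \left\lfloor\Big(\frac{w}{400\varepsilon}\Big)^2\right\rfloor\right\},$$
so that $\varepsilon\le g/100$. Choose $n_0$ and $\varepsilon_0$ so that $\ell\ge\ell_0$ in both cases. ∎

## 4 Upper Bounds

Full disclosure matches Theorems 3 and 4. The first inequality below is the upper bound of [1], stated for $m$ actions.

**Claim 8.** *If $\mathcal U$ has encoding at most an integer $r$, then*
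$$CC(PIR,\mathcal U)\le rnm^n\qquad\text{and}\qquad tCC(PIR,\mathcal U)\le\lceil rm^n/\log m\rceil.$$
*Moreover, $CC(WPIR_\varepsilon,\Gamma)=O(nm^n\log(2/\varepsilon))$ for $0<\varepsilon\le1$.*

**Proof.** Each player has at most $2^{rm^n}$ possible payoff functions. He announces the index of his function, either in bits or as base-$m$ digits through his actions. A fixed rule then selects a PIR distribution.

For the last bound, round all payoffs with error at most $\varepsilon/2$ and disclose the rounded game. Expected payoffs and individually rational levels change by at most $\varepsilon/2$. So a PIR distribution of the rounded game is weakly $\varepsilon$-PIR in the original game. ∎

We next match Theorem 7(b). Put $N=m^n$. The problem reduces to an $n\times N$ zero-sum game. The sampling algorithm of Grigoriadis and Khachiyan [11] solves such a game by reading $O(N\log N/\varepsilon^2)$ entries. Here $\log N\ge n$, so this is no better than reading the whole table.

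To remove the logarithm, we combine two known ideas. The first is to start from a random sample of constraints, as in Clarkson's algorithm [8] and the $\varepsilon$-net theorem [13]. The second is to test candidates by a random walk, as in the search for a biased coin [7]. We need the following classical facts about random walks.

**Lemma 9.** *Let $X_t$ be a random walk with $X_0=0$ and i.i.d. increments in $[-3,2]$ of mean $\mu$. Let $\tau=\inf\{t\ge1:X_t\le0\}$. If $\mu<0$, then $\mathbb E\tau\le3/|\mu|$. If $\mu>0$, then $\Pr(\tau=\infty)\ge\mu/2$.*

**Proof.** Wald's identity gives $\mu\,\mathbb E\min(\tau,t)=\mathbb EX_{\min(\tau,t)}\ge-3$. Letting $t\to\infty$ proves the first assertion.

The running maximum increases at time $j$ only if $X_j>X_i$ for all $i<j$, and then it increases by at most $2$. Reversing the first $j$ increments shows that this event has probability $\Pr(\tau>j)$. Hence
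$$\mu t\le\mathbb E\max_{0\le j\le t}X_j\le2\sum_{j=1}^t\Pr(\tau>j).$$
Divide by $t$ and let $t\to\infty$. ∎

**Theorem 10.** *For all $n,m\ge2$ and $0<\varepsilon\le1$,*
$$RCC(WPIR_\varepsilon,\Gamma)=O(m^n/\varepsilon^2).$$

**Proof.** Put $\gamma=\varepsilon/8$. Player $i$ knows $v^i$. He rounds each number $(u^i(a)-v^i)/2$ towards zero to a multiple of $\gamma$, obtaining $\tilde u^i(a)\in[-1,1]$. For nonempty $K\subset A$, define
$$V_K=\max_{s\in\Delta(K)}\min_i\tilde u^i(s),\qquad V=V_A.$$

It suffices to find $s$ with $\min_i\tilde u^i(s)\ge V-2\gamma$. To see this, let $V^*=\max_{s'}\min_i(u^i(s')-v^i)$. This number is nonnegative, because an individually rational distribution exists. Since $V\ge V^*/2-\gamma$, such an $s$ satisfies
$$\min_i\,(u^i(s)-v^i)\ge V^*-8\gamma=V^*-\varepsilon.$$
This gives condition 1. It also gives condition 2, since an improvement by more than $\varepsilon$ for everyone would contradict the definition of $V^*$.

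*The protocol.* To *reveal* a profile $a$, all players announce $\tilde u^i(a)$. This costs $b=n\lceil\log(2/\gamma+1)\rceil$ bits. Let $K$ denote the set of revealed profiles.

Initially, the players reveal one fixed profile and a public random sample that contains each profile independently with probability $N^{-1/2}$. They then run $t_0=\lceil20/\gamma\rceil$ rounds of the following form.

1. By the minimax theorem, there is a distribution $\lambda$ on the players such that $\lambda\cdot\tilde u(a)\le V_K$ for every $a\in K$. A fixed rule selects such a $\lambda$ from the public data.
2. Each $a\notin K$ is tested by a fresh random walk. At each step a player $i$ is drawn publicly from $\lambda$, and he announces a random sign $\xi\in\{-1,1\}$ with mean $\tilde u^i(a)$. The walk moves by $\xi-V_K-\gamma$. The test stops when the walk becomes nonpositive. If the walk stays positive for $b$ steps, the test stops and $a$ is revealed.
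3. The newly revealed profiles are added to $K$.

At the end, the players output a distribution that attains $V_K$. Note that the increments in the test of $a$ lie in $[-3,2]$ and have mean
$$\mu(a)=\lambda\cdot\tilde u(a)-V_K-\gamma.$$

*Correctness.* Fix $s^*$ attaining $V$. Call a round *deficient* if $V_K<V-2\gamma$ at its start. In such a round,
$$\sum_as^*(a)\mu(a)\ge V-V_K-\gamma>\gamma.$$
The terms with $a\in K$ are nonpositive. By Lemma 9, each $a\notin K$ is revealed with probability at least $\max\{\mu(a),0\}/2$. So, given the past, a deficient round increases $s^*(K)$ by at least $\gamma/2$ in expectation.

The quantity $s^*(K)$ never decreases and is at most $1$. The expected number of deficient rounds is therefore at most $2/\gamma$. If $V_K<V-2\gamma$ at the end, then all rounds were deficient, because $V_K$ never decreases. This has probability at most $2/(\gamma t_0)\le1/10$.

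*Cost.* Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By Sauer's lemma, at most $\sum_{j\le n+1}\binom Nj\le N^{n+2}$ subsets of $A$ have the form $\{a:\lambda\cdot\tilde u(a)>t\}$. Put $B=(n+4)\sqrt N\ln N$. The initial sample misses a given set of size greater than $B$ with probability at most $N^{-(n+4)}$.

Let $E$ be the event that the sample meets every set of this form of size greater than $B$. Then $\Pr(E)\ge1-N^{-2}\ge15/16$. On $E$, every round has at most $B$ profiles with $\lambda\cdot\tilde u(a)>V_K$, since none of these profiles is in the sample.

A test, including a possible revelation, costs at most $2\min(\tau,b)$ bits. For each of those at most $B$ profiles, this is at most $2b$. Every other profile has $\mu(a)\le-\gamma$, so its test has expected cost at most $6/\gamma$ by Lemma 9. Consequently,
$$\mathbb E[\text{cost}\cdot\mathbf 1_E]\le(\sqrt N+1)b+t_0\big(6N/\gamma+2Bb\big).$$
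We have $b=O(n/\gamma)$, $t_0=O(1/\gamma)$ and $n\le\log N$. The right side is thus
$$O\big((N+\sqrt N\log^3N)/\gamma^2\big),$$
which is at most $C_1N/\varepsilon^2$ for an absolute constant $C_1$.

Abort the protocol if it is about to exceed $10C_1N/\varepsilon^2$ bits. By Markov's inequality, the total failure probability is at most $1/10+1/16+1/10<1/3$. ∎

Theorems 3, 4, 7 and 10, together with Claim 8, give all the entries of the table in the introduction.

## 5 Comments

**1. The two approximation notions.** Comment 1 of [1] leaves open the extension of the lower bound to $\varepsilon$-PIR in binary games. Theorems 3 and 7(a) provide it, with the same bounds as for exact PIR. Since $r$ is arbitrary in Theorem 3, no deterministic protocol of bounded cost finds an $\varepsilon$-PIR distribution on all of $\Gamma$ when $n\ge13$ and $\varepsilon<1/2$. Relaxing the two defining conditions is much cheaper than approximating the payoff of an exact solution.

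**2. The value of randomization.** For fixed $r$, randomization saves at most a constant factor in the exact problem. For $WPIR_\varepsilon$ with a fixed, sufficiently small $\varepsilon$, it saves a factor of order $n$.

**3. Stronger requirements.** The lower bounds apply to every solution concept that selects a nonempty subset of PIR. For instance, one may require strong Pareto efficiency, or define $v^i$ by mixed strategies.

**4. Open questions.** For randomized protocols, we have not determined the leading constant or the dependence on a growing $r$. For $WPIR_\varepsilon$ with $\varepsilon<n^{-1/2}$, Theorem 7(b) is tight when the encoding is bounded. With unrestricted payoffs in $[-1,1]$, our bounds in that range differ by a factor of at most $O(\log(1/\varepsilon))$.
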